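\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Pd}{\mathcal{P}}

\title{A short proof of finite-time termination for ratio consensus\\
in strongly connected switching topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saraswat, Khatana, Patel and Salapaka showed that a Maximum-Minimum protocol
stops ratio consensus in finite time, at the same iteration at every node, when
the network topology switches. Their proof quotes the asymptotic convergence of
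ratio consensus. In this article, we give a short proof that quotes nothing. The
setting is a network of $n$ nodes whose digraph is strongly connected and has
self-loops at every instant. The weights are column stochastic and at least
$\gamma>0$ on every edge, as is the case when there are finitely many weight
matrices, and the nodes share an upper bound on $n-1$. A single inequality shows
that the gap between the largest and smallest ratios is multiplied by at most
$1-\gamma^{n-1}$ every $n-1$ iterations. It needs no convergence theorem for
matrix products and no uniform lower bound on the denominator states, and it
gives an explicit bound on the stopping time.
\end{abstract}

\noindent\textbf{Keywords:} Ratio consensus $\cdot$ Push-sum $\cdot$
Switching topology $\cdot$ Distributed stopping

\section{Introduction}

Networks of sensors or vehicles often have to average their measurements over
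one-way links that change with time. Push-sum \cite{kempe,benezit}, also known as
ratio consensus \cite{dominguez}, does this by running two copies of a linear
iteration and taking their ratio at each node. The ratios approach the average
only in the limit, so the nodes also need a rule for stopping. For a fixed
topology, such a rule is obtained by periodically circulating the largest and
smallest values in the network \cite{yadav,prakash}. The authors of
\cite{saraswat} carried this rule over to strongly connected switching
topologies. Their main result, \cite[Theorem~4]{saraswat}, is that all nodes stop
in finite time and at the same iteration.

The proof in \cite{saraswat} develops five lemmas on time-paths and on the
monotonicity of the extreme ratios. Strict monotonicity does not force the two
extremes to meet, and for this step the convergence of ratio consensus is quoted
from the literature. A complete proof must therefore include that result too. We
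know of three routes to it.

The authors of \cite{nedic} show that products of the weight matrices approach
rank one, bound the denominator states away from zero, and then estimate the
error in a quotient. The proof in \cite{lin} starts from the same two facts. A
shorter route \cite{charron} rewrites the evolution of the ratios as a
row-stochastic iteration, bounds its coefficients by bounding the denominators
from both sides, and applies an ergodicity coefficient. The third route invokes
the Birkhoff--Hopf contraction theorem \cite{birkhoff,hopf,eveson}, which avoids
the lower bound on the denominators but itself contains the difficulty.

In this article, we replace these steps by one observation. Let $x$ and $y$ be
the numerator and denominator states, $M$ the current largest ratio, and $\mu$
the average. The vector $My-x$ is nonnegative, obeys the same iteration as $x$
and $y$, and has the conserved sum $n(M-\mu)$. After $n-1$ iterations every node
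holds a fixed fraction of this sum. Since no denominator exceeds $n$, every ratio
then lies below $M$ by a fixed fraction of $M-\mu$.

The ingredients have a long history. The growing-set argument in
Lemma~\ref{lem:spread} is standard in consensus theory \cite{jadbabaie} and is
also the argument of \cite[Lemma~3]{saraswat}. That $My-x$ stays nonnegative is
the content of \cite[Lemma~1]{saraswat}, and it is used in this linear form in
\cite[Theorem~III.2]{melbourne}. Reducing an oscillation by applying a positivity
estimate to the distance from the maximum is a classical device, both for
positive operators \cite{birkhoff,hopf} and for elliptic equations \cite{moser}.
In the language of Markov chains \cite{seneta}, Lemma~\ref{lem:contract} is a
Doeblin minorization by the probability vector $y/n$, which \cite{lin} identifies
as the absolute probability sequence of push-sum. What we add is the short
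argument obtained by combining this device with the conserved sum.

\subsubsection*{Statement of contribution:}
We assume strongly connected digraphs with self-loops and column-stochastic
weights that are at least $\gamma>0$ on the edges.
\begin{enumerate}
\item We give a self-contained proof of \cite[Theorem~4]{saraswat}, including the
convergence result on which it depends, for the same algorithm and for every
epoch length $n'\ge n-1$. It rests on two lemmas of a few lines each.
\item The same proof bounds the stopping time and the error at termination.
\end{enumerate}

Section~\ref{sec2} fixes the terminology. Section~\ref{sec3} proves the two
lemmas and the convergence of the ratios, and Section~\ref{sec4} deduces the
termination theorem. Section~\ref{sec5} shows by an example that some condition
on the size of the weights is necessary. Section~\ref{sec6} concludes.

\section{Definitions}\label{sec2}

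The node set is $\V=\{1,\dots,n\}$ with $n\ge2$. For a vector $v$, we write
$\max v$ and $\min v$ for its largest and smallest entries.

\begin{definition}(Switching topology)
A switching topology is a sequence of digraphs $\G(k)=(\V,\E(k))$,
$k=0,1,\dots$, where $(i,j)\in\E(k)$ means that $j$ transmits to $i$ at instant
$k$. We write $N^-(i,k)=\{j:(i,j)\in\E(k)\}$.
\end{definition}

\begin{definition}(Strong connectivity)
A digraph is strongly connected if every node can be reached from every other
along directed edges. In such a digraph, some edge leaves each nonempty proper
subset of $\V$.
\end{definition}

\begin{definition}(Column stochasticity)
A square matrix is column stochastic if it is nonnegative and each column sums to
one. Multiplying a vector by such a matrix preserves the sum of its entries.
\end{definition}

\section{Average Consensus in switching topology}\label{sec3}

Let $\Pd(k)=(p_{ij}(k))$ be the weight matrix of $\G(k)$. Ratio consensus is the
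iteration
\begin{equation}\label{eq:ratio}
x(k+1)=\Pd(k)x(k),\qquad y(k+1)=\Pd(k)y(k),
\end{equation}
with $x(0)\in\mathbb{R}^n$ arbitrary and $y_i(0)=1$ for all $i$. The following
assumptions are in force unless we say otherwise.

\begin{assump}\label{ass:graph}
Every $\G(k)$ is strongly connected and has a self-loop at each node.
\end{assump}

\begin{assump}\label{ass:weights}
Every $\Pd(k)$ is column stochastic. There is $\gamma>0$ such that
$p_{ij}(k)\ge\gamma$ if $(i,j)\in\E(k)$, and $p_{ij}(k)=0$ otherwise.
\end{assump}

\begin{remark}
Assumption~\ref{ass:graph} is imposed in \cite[Section~3 and Lemma~3]{saraswat}.
The constant $\gamma$ is not named there. In that paper, $\Pd(k)$ is the weighted
adjacency matrix of $\G(k)$, which ranges over a finite family, so $\gamma$ is
the least positive entry of finitely many matrices. If one instead lets the
weights on a given digraph vary without restriction, the termination theorem is
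false (Section~\ref{sec5}). Remark~\ref{rem:weights} says what remains true in
that case.
\end{remark}

Set $\mu=\frac1n\sum_i x_i(0)$. The self-loops keep $y$ positive and column
stochasticity conserves sums, so
\begin{equation}\label{eq:mass}
\sum_i x_i(k)=n\mu,\qquad \sum_i y_i(k)=n,\qquad 0<y_i(k)\le n .
\end{equation}
Define
\[
r_i(k)=\frac{x_i(k)}{y_i(k)},\qquad M(k)=\max r(k),\qquad m(k)=\min r(k),\qquad
\Delta(k)=M(k)-m(k).
\]
By \eqref{eq:mass}, $\mu=\sum_i\frac{y_i(k)}{n}\,r_i(k)$ is a weighted mean of
the ratios. Hence
\begin{equation}\label{eq:between}
m(k)\le\mu\le M(k).
\end{equation}

The first lemma is our only use of connectivity. It will serve both for
\eqref{eq:ratio} and for the Maximum-Minimum protocol.

\begin{lemma}\label{lem:spread}
Let $c>0$ and $L\ge n-1$. Suppose that $v(k),\dots,v(k+L)\in\mathbb{R}^n$ satisfy
$v_i(t+1)\ge c\,v_j(t)$ whenever $(i,j)\in\E(t)$ and $k\le t<k+L$. Then
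\[
\min v(k+L)\ge c^{L}\max v(k).
\]
\end{lemma}
\noindent\textbf{Proof. }
Let $S_t=\{i: v_i(t)\ge c^{t-k}\max v(k)\}$. The set $S_k$ is nonempty, and
$S_{t+1}$ contains every node that receives from $S_t$ at instant $t$. By
Assumption~\ref{ass:graph}, it therefore contains $S_t$ and, unless $S_t=\V$, at
least one more node. Thus $S_{k+L}=\V$.
\qed

\medskip
The second lemma moves both extreme ratios toward the average.

\begin{lemma}\label{lem:contract}
Let $t>k$, and suppose that every entry of $A=\Pd(t-1)\cdots\Pd(k)$ is at least
$\delta\ge0$. Then for all $i\in\V$,
\[
(1-\delta)\,m(k)+\delta\mu\;\le\; r_i(t)\;\le\;(1-\delta)\,M(k)+\delta\mu .
\]
\end{lemma}
\noindent\textbf{Proof. }
Write $M=M(k)$. The numbers $My_j(k)-x_j(k)$ are nonnegative and sum to
$n(M-\mu)$. Since $x(t)=Ax(k)$, $y(t)=Ay(k)$ and $y_i(t)\le n$,
\begin{equation}\label{eq:key}
y_i(t)\bigl(M-r_i(t)\bigr)=\sum_j A_{ij}\bigl(My_j(k)-x_j(k)\bigr)
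\;\ge\;\delta n(M-\mu)\;\ge\;\delta\,y_i(t)(M-\mu).
\end{equation}
Dividing by $y_i(t)>0$ gives the upper bound. Replacing $x$ by $-x$ gives the
lower bound.
\qed

\medskip
The choice $\delta=0$ is always allowed, and it shows that the intervals
$[m(k),M(k)]$ are nested. Lemma~\ref{lem:spread} supplies a positive $\delta$.

\begin{theorem}\label{thm:conv}
Under Assumptions~\ref{ass:graph} and~\ref{ass:weights}, for all $i\in\V$ and
$k\ge0$,
\[
|r_i(k)-\mu|\le\Delta(k)\le
\bigl(1-\gamma^{n-1}\bigr)^{\lfloor k/(n-1)\rfloor}\Delta(0).
\]
\end{theorem}
\noindent\textbf{Proof. }
Start $v(t+1)=\Pd(t)v(t)$ from any standard basis vector at any instant $k$. The
iterates are nonnegative, so Lemma~\ref{lem:spread} applies with $c=\gamma$ and
$L=n-1$. Hence every entry of $\Pd(k+n-2)\cdots\Pd(k)$ is at least
$\gamma^{n-1}$. Subtracting the two bounds of Lemma~\ref{lem:contract} gives
\[
\Delta(k+n-1)\le\bigl(1-\gamma^{n-1}\bigr)\Delta(k).
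\]
Iterating this, and using that $\Delta$ is nonincreasing, proves the second
inequality. The first follows from \eqref{eq:between}.
\qed

\section{Distributed Finite-Time Termination}\label{sec4}

It remains to check that the nodes can measure $\Delta$. They share a tolerance
$\rho>0$ and an integer $n'\ge n-1$. They need not know $n$ or $\gamma$.

\subsection{Maximum-Minimum Consensus Protocol}

Each node keeps two further states, with the updates
\begin{equation}\label{eq:maxmin}
z_i(t+1)=\max_{j\in N^-(i,t)}z_j(t),\qquad
w_i(t+1)=\min_{j\in N^-(i,t)}w_j(t).
\end{equation}

\begin{proposition}\label{prop:flood}
Under Assumption~\ref{ass:graph}, after any $L\ge n-1$ consecutive updates
\eqref{eq:maxmin} starting at instant $k$, every node holds $z_i=\max z(k)$ and
$w_i=\min w(k)$.
\end{proposition}
\noindent\textbf{Proof. }
Lemma~\ref{lem:spread} with $c=1$ gives $\min z(k+L)\ge\max z(k)$, and the
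updates never increase $\max z$. The same argument applies to $-w$.
\qed

\subsection{The Termination Algorithm}

Algorithm~\ref{alg} is that of \cite{saraswat}, with the same timing of tests and
resets. All nodes execute it synchronously.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{$x_i(0)$, $\rho$, $n'$}
$y_i(0):=1$;\quad $z_i:=x_i(0)$;\quad $w_i:=x_i(0)$\;
\For{$k=0,1,2,\dots$}{
  compute $x_i(k+1)$ and $y_i(k+1)$ by \eqref{eq:ratio}\;
  update $z_i$ and $w_i$ over $\G(k)$ by \eqref{eq:maxmin}\;
  \If{$k=un'$ for an integer $u\ge1$}{
    \eIf{$z_i-w_i<\rho$}{\textbf{stop}\;}{$z_i:=r_i(k)$;\quad $w_i:=r_i(k)$\;}
  }
}
\caption{Ratio consensus with the stopping rule of \cite{saraswat}, at node $i$}
\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:graph} and~\ref{ass:weights} hold, and let $n'\ge n-1$
and $\rho>0$. Then all nodes stop Algorithm~\ref{alg} at the same iteration
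$k=u^*n'$, where
\[
u^*\le 2+\gamma^{-(n-1)}\ln\max\{1,\Delta(0)/\rho\}.
\]
At termination, every node's ratio differs from $\mu$ by less than $\rho$.
\end{theorem}
\noindent\textbf{Proof. }
Suppose that no node has stopped before the test at $k=un'$. The vectors $z$ and
$w$ were last set to $r((u-1)n')$. Since then they have been updated $n'$ times,
or $n'+1$ times if $u=1$. By Proposition~\ref{prop:flood}, every node finds
\[
z_i-w_i=\Delta((u-1)n').
\]
So all nodes take the same decision at each test. They stop together at the least
$u\ge1$ with $\Delta((u-1)n')<\rho$, if there is one.

Since $n'\ge n-1$, Theorem~\ref{thm:conv} gives
\[
\Delta((u-1)n')\le e^{-(u-1)\gamma^{n-1}}\Delta(0).
\]
This is less than $\rho$ once
$u-1>\gamma^{-(n-1)}\ln\max\{1,\Delta(0)/\rho\}$. Hence the least such $u$,
called $u^*$, exists and obeys the stated bound. Finally,
$|r_i(t)-\mu|\le\Delta(t)\le\Delta((u^*-1)n')<\rho$ for every ratio computed at
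an instant $t\ge(u^*-1)n'$.
\qed

\medskip
This completes the proof of the main result. The remarks below record what else
the argument gives.

\begin{remark}
The other theorems of \cite{saraswat} follow as well. Its Theorems~1 and~3, on
the limits of $r_i$, $M$ and $m$, are contained in Theorem~\ref{thm:conv}. If
$m(k)<M(k)$, both inequalities in \eqref{eq:between} are strict, because all
$y_i(k)$ are positive. Lemmas~\ref{lem:spread} and~\ref{lem:contract}, with
$L=n'$ and $\delta=\gamma^{n'}$, then give $M(k+n')<M(k)$ and $m(k+n')>m(k)$,
which is its Theorem~2.
\end{remark}

\begin{remark}\label{rem:weights}
Suppose that the edge weights are positive but have no common lower bound.
Lemma~\ref{lem:contract} and the first paragraph of the last proof do not use
$\gamma$. So the nodes still stop together or not at all, and they stop for every
$\rho>0$ if and only if the ratios converge to $\mu$. Let $\gamma_s$ be the least
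edge weight at the instants $s(n-1)\le t<(s+1)(n-1)$. The proof of
Theorem~\ref{thm:conv} gives the factor $1-\gamma_s^{n-1}$ for this block, so
$\sum_s\gamma_s^{n-1}=\infty$ suffices for termination.
\end{remark}

\begin{remark}
Keep the self-loops and Assumption~\ref{ass:weights}, but suppose only that there
are instants $0=t_0<t_1<\cdots$ with $t_{q+1}-t_q\le l$ such that the union of
the digraphs over each $[t_q,t_{q+1})$ is strongly connected. The sets $S_t$ in
Lemma~\ref{lem:spread} are still nondecreasing. If $S_{t_q}=S_{t_{q+1}}$, no edge
of the union leaves this set, so it equals $\V$. Any $nl-1$ consecutive instants
contain $n-1$ complete intervals. Hence Lemma~\ref{lem:spread} holds for
$L\ge nl-1$, and both theorems hold with $n-1$ replaced by $nl-1$ throughout,
including in the condition on $n'$.
\end{remark}

\section{An Example}\label{sec5}

Consider two nodes with $x(0)=(1,0)^T$ and
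\[
\Pd(k)=\begin{pmatrix}1-\varepsilon_k&\varepsilon_k\\
\varepsilon_k&1-\varepsilon_k\end{pmatrix},\qquad 0<\varepsilon_k<\tfrac12 .
\]
Each $\Pd(k)$ is positive, hence primitive, and column stochastic. Here
$y_i(k)=1$ for all $k$, and
\[
\Delta(k)=\prod_{t<k}(1-2\varepsilon_t).
\]
For $\varepsilon_k=\gamma$ this equals $(1-2\gamma)^k$, while
Theorem~\ref{thm:conv} gives the bound $(1-\gamma)^k$. For
$\varepsilon_k=2^{-k-3}$ we have
$\Delta(k)\ge1-\sum_{t<k}2\varepsilon_t>\frac12$, so Algorithm~\ref{alg} never
stops if $\rho\le\frac12$. Thus the condition on the size of the weights cannot
simply be dropped. In this family, $\Delta(k)\to0$ exactly when
$\sum_k\varepsilon_k=\infty$, which is the condition of
Remark~\ref{rem:weights}.

\section{Conclusions}\label{sec6}

For strongly connected switching digraphs with self-loops and column-stochastic
weights bounded below on the edges, the termination theorem of \cite{saraswat}
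reduces to two facts. A value spreads to all nodes in $n-1$ iterations, and the
nonnegative vector $My-x$ has sum $n(M-\mu)$. The first makes the stopping
decision simultaneous. Together, through \eqref{eq:key}, they give monotonicity,
the limit and a geometric rate. The resulting bound on the stopping time is a
worst-case bound, exponential in $n$, and we do not claim that it is sharp.

\end{document}
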